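# Median 1-bit LAMB: Compressed Training with Arbitrary Layerwise Learning Rates at the Optimal Convergence Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch training relies on adaptive layerwise learning rates, and slow networks call for compression. 1-bit LAMB (Li et al., 2021) offers both, but its convergence analysis uses one learning rate shared by all layers. When that rate moves in a band of ratio $\kappa=\gamma_{\max}/\gamma_{\min}$, the theorem asks for $\kappa^2$ times as many steps as with a constant rate. We determine the true cost of the band. We design Median 1-bit LAMB, which keeps the communication protocol and changes only the local update direction. It converges for all layerwise learning rates in the band, even when an adversary picks them after seeing the current message. With $N$ layers the cost is a factor $\kappa\min\{N,\kappa\}$. When noise bounds are given per layer, the factor is $\kappa$, with no logarithm. For $N\ge2$ we prove that both factors are optimal, up to absolute constants, among zero-respecting rules that compute the direction from the messages.

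## 1 Introduction

Communication limits the scale of distributed training. **LAMB** (You et al., 2020) makes it less frequent, by using layerwise learning rates that tolerate large batches. **1-bit Adam** (Tang et al., 2021) makes each message smaller. **1-bit LAMB** (Li et al., 2021) combines the two by adapting a clipped coefficient for each layer from the compressed messages.

The theory of 1-bit LAMB does not yet cover this adaptivity. Its proof gives all layers the same coefficient, taken from the previous step, and its final rate assumes a constant coefficient. Clipping alone cannot close this gap: a coefficient that reacts to the current message can prevent convergence (Section 3).

This motivates **Median 1-bit LAMB** (Section 4). Workers average the reconstructed gradients in blocks. A layer moves only as far as the medians over all recent windows of blocks support. For arbitrary learning rates in the band, the average squared gradient norm is at most a constant times

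$$
\mathcal R_\nu=\sqrt{\frac{\kappa\nu L\Delta\sigma^2}{nT}}+\left(\frac{\kappa\sqrt\nu\,L\Delta\epsilon}{(1-\beta)T}\right)^{2/3}+\frac{\kappa L\Delta}{T}. \tag{1}
$$

Here $n$ is the number of workers, $T$ the number of steps, $L$ the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, $\epsilon$ the compression error and $\beta$ the momentum factor. We obtain $\nu=\min\{N,\kappa\}$ from global noise bounds and $\nu=1$ from layerwise bounds. The theorem of Li et al. gives at best $\mathcal R_\kappa$, already for $N=1$.

We also prove lower bounds (Section 6). They match all three terms of $\mathcal R_1$ under layerwise bounds, and the leading term of $\mathcal R_{\min\{N,\kappa\}}$ under global bounds. Finally, a different communication schedule (Section 5) removes the bounded-error assumption and the $T^{-2/3}$ term for contractive compressors.

## 2 Related Work and Background

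Error compensation goes back to Seide et al. (2014). Under bounded errors, Tang et al. (2019, 2021) obtain the rate $\sigma/\sqrt{nT}+(\epsilon/T)^{2/3}+1/T$ with a constant learning rate. For $\alpha$-contractive compressors, Huang et al. (2022) obtain $\tilde O(\sigma/\sqrt{nT}+1/(\alpha T))$ and a nearly matching lower bound. Fatkhullin et al. (2023) use momentum to avoid large batches and heterogeneity bounds. Specific adaptive methods have also been analyzed under compression, including AMSGrad (X. Li et al., 2022) and Muon (Gruntkowska et al., 2025). These results do not cover arbitrary clipped learning rates.

Bands of learning rates have been studied without compression. The bounds of Wang and Johansson (2021) for scalar rates correspond to a factor $\kappa^2$ in the number of steps. The closest result is Theorem 6 of Guo et al. (2022). It allows arbitrary coordinatewise rates in a band, uses a large momentum, and has the factor $\kappa^{5/2}$. For a prescribed scalar schedule, weighting the iterates by their learning rates gives the factor $\kappa$ (Ghadimi and Lan, 2013). That argument does not apply when the rates differ across layers or depend on the current gradient.

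In its compression stage, **1-bit LAMB** communicates by

$$
\hat m_t^{(i)}=\mathcal C_\omega\big[\beta m_{t-1}+(1-\beta)g_t^{(i)}+\delta_{t-1}^{(i)}\big],\qquad
m_t=\mathcal C_\omega\Big[\frac1n\sum_{i=1}^n\hat m_t^{(i)}+\bar\delta_{t-1}\Big]. \tag{2}
$$

Here $g_t^{(i)}$ is the stochastic gradient of worker $i$. The new errors $\delta_t^{(i)}$ and $\bar\delta_t$ are the compressor's input minus its output. Workers form the *reconstructed gradient* $\hat g_t=(m_t-\beta m_{t-1})/(1-\beta)$, use it to set the layerwise rates, and move along $m_t$. Take the frozen preconditioner to be the identity. For $L\gamma_{\max}\lesssim(1-\beta)/\sqrt\kappa$, the bound in Theorem 1 of Li et al. is of order

$$
\frac{\Delta}{\gamma_{\min}T}+\kappa\left(\frac{L\gamma_{\max}\sigma^2}{n}+\frac{L^2\gamma_{\max}^2(\epsilon^2+\sigma^2/n)}{(1-\beta)^2}\right). \tag{3}
$$

Our direction draws on the median of means (Nemirovsky and Yudin, 1983), the comparison of several window lengths (Lepski, 1990), and dead zones in adaptive control (Peterson and Narendra, 1982). Medians of past gradients appear in Schaipp et al. (2024), and agreement tests on updates in Liang et al. (2024). Our lower bound uses zero-chains (Carmon et al., 2020), Bernoulli gradient oracles (Arjevani et al., 2023), and the splitting of a chain by parity (Arjevani and Shamir, 2015).

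## 3 Motivation and Insights

### 3.1 Clipping is not sufficient for convergence

The following example is in the spirit of Reddi et al. (2018). Take one worker, $\beta=0$, no compression, $f(x)=x^2/2$ and $\gamma_{\max}\le1$. Let the gradient noise be $-\sigma\sqrt\kappa$ with probability $1/(\kappa+1)$, and $\sigma/\sqrt\kappa$ otherwise. It has mean zero and variance $\sigma^2$. Use $\gamma_{\max}$ in the first case and $\gamma_{\min}$ in the second. Then

$$
\mathbb E[x_{t+1}\mid x_t]=x_t-\frac{\gamma_{\max}}{\kappa+1}\left(2x_t-\sigma\sqrt\kappa+\frac{\sigma}{\sqrt\kappa}\right).
$$

Hence $\liminf_t\mathbb E|f'(x_t)|^2\ge\sigma^2(\kappa-1)^2/(4\kappa)$, however small the rates are. The band amplifies the variance of the direction by a factor of order $\kappa$.

### 3.2 Short and long windows solve different problems

A wrong move can receive $\kappa$ times the weight of a correct one, so wrong moves should have probability about $1/\kappa$. A median over $\log\kappa$ blocks achieves this. However, such a long window is out of date whenever the learning rate is large.

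We therefore require every window length to support the move. The analysis can then use the shortest window whose noise is small. An old movement matters only if the noise *after* it was large, and a learning rate rule cannot foresee this. This is how Lemma 2 avoids the logarithm.

## 4 Median 1-bit LAMB Algorithm

**Problem setting.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ from a fixed point $x_1$ with $f(x_1)-\inf f\le\Delta$. The coordinates are split into $N$ layers, which may be single coordinates. Like Li et al., we analyze the compression stage. A frozen preconditioner $V$ is absorbed by working in the coordinates $V^{-1/2}x$, and all norms and constants refer to these coordinates.

**Notations and definitions.**

- $x^{(l)}$ is layer $l$ of $x$, and $\nabla_lf$ is the corresponding part of the gradient.
- $\mathcal F_t$ is the history through step $t$, including $x_{t+1}$.
- Learning rates are *admissible* if each $\gamma_t^{(l)}$ is $\mathcal F_t$-measurable and lies in $[\gamma_{\min},\gamma_{\max}]$. The clipped coefficients of LAMB and 1-bit LAMB give admissible rates.
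- Block $k$ consists of steps $(k-1)W+1,\dots,kW$, and $\mathcal G_k=\mathcal F_{kW}$.
- Window $(k,r)$ consists of the $2r-1$ blocks $k-2r+2,\dots,k$.
- $\|\cdot\|$ is the Euclidean norm, $(a)_+=\max\{a,0\}$, and $\lesssim$ hides absolute constants only.

**Algorithm 1 (Median 1-bit LAMB).** The inputs are $x_1$, $m_0$, $\beta\in[0,1)$, a block length $W$ and thresholds $\tau_l\ge0$. All errors start at zero. Set $R=\max\{3,\lceil\log_4\kappa\rceil\}$ and $J=2R-1$, and let $p_k=0$ for $k<J$. For each block $k=1,2,\dots$:

1. At each step $t$ of the block, communicate by (2) and form $\hat g_t$. With any admissible learning rates, update
$$x_{t+1}^{(l)}=x_t^{(l)}-\gamma_t^{(l)}p_{k-1}^{(l)}.$$
2. Let $a_k$ be the average of $\hat g_t$ over the last $W-1$ steps of the block.
3. If $k\ge J$, do the following for each layer. Let $v=a_k^{(l)}/\|a_k^{(l)}\|$, with $v=0$ if $a_k^{(l)}=0$, and set
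$$
M_{k,r}=\operatorname{median}\big\{\langle a_i^{(l)},v\rangle: i\in\text{window }(k,r)\big\},\qquad
p_k^{(l)}=\Big(\min_{1\le r\le R}M_{k,r}-\tau_l\Big)_+v .
$$

## 5 Proposed System Design

Algorithm 1 adds no communication. Each worker stores $J$ block averages, where $J=5$ for $\kappa\le64$. Once per block it computes $J$ inner products per layer.

The same update can use a *three-phase schedule* in place of (2), based on the repeated residual compression of Huang et al. (2022). Let $W=3W'$.

1. For $W'$ steps, each worker averages its stochastic gradients.
2. For $W'$ steps, each worker sends the compressed difference between that average and the sum of what it has already sent in this block.
3. For $W'$ steps, the server broadcasts the mean of the received sums in the same way. The sum of its broadcasts is $a_k$.

The model is still updated at every step, and each step uses at most one compressed message per link.

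## 6 Theoretical Analysis

We state the assumptions, then the convergence rate, then the lower bound. The proofs are in the appendix.

**Assumption 1 (global bounds).**

1. **Smoothness:** $\nabla f$ is $L$-Lipschitz.
2. **Bounded variance:** given $\mathcal F_{t-1}$, the gradients $g_t^{(i)}$ are independent, with means $\nabla f_i(x_t)$ and variances at most $\sigma^2$.
3. **Bounded error:** $e_t=\frac1n\sum_i\delta_t^{(i)}+\bar\delta_t$ satisfies $\mathbb E[\|e_t\|^2\mid\mathcal F_{t-1}]\le\epsilon^2$.

These are the bounds used in the proof of Li et al., with expectations taken given the past. The compressors are constrained only by item 3. The next assumption is layerwise, as is the variance assumption of You et al. (2020). It needs only first moments of the errors.

**Assumption 2 (layerwise bounds).** Items 1 and 2 hold. Given $\mathcal F_{t-1}$, layer $l$ of each $g_t^{(i)}$ has variance at most $\sigma_l^2$, and $\mathbb E[\|e_t^{(l)}\|\mid\mathcal F_{t-1}]\le\epsilon_l$. These constants satisfy $\sum_l\sigma_l^2\le\sigma^2$ and $\sum_l\epsilon_l^2\le\epsilon^2$.

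We set

$$
W=\left\lfloor\frac1{12L\gamma_{\max}}\right\rfloor,\qquad s(\sigma,\epsilon)=\frac{\sigma}{\sqrt{n(W-1)}}+\frac{2\epsilon}{(1-\beta)(W-1)}.
$$

Under Assumption 1 we take $\tau_l=16s(\sigma,\epsilon)$ if $N\le\kappa$, and $\tau_l=0$ otherwise. Under Assumption 2 we take $\tau_l=16s(\sigma_l,\epsilon_l)$.

**Theorem 1.** *Let $\nu=\min\{N,\kappa\}$ under Assumption 1, and $\nu=1$ under Assumption 2. If $L\gamma_{\max}\le1/24$, then for all admissible learning rates and all $T\ge1$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{\Delta}{\gamma_{\min}T}+\nu\left(\frac{L\gamma_{\max}\sigma^2}{n}+\frac{L^2\gamma_{\max}^2\epsilon^2}{(1-\beta)^2}\right).
$$

**Corollary 1.** *Given $\kappa$, choose $\gamma_{\min}=\gamma_{\max}/\kappa$ and*

$$
\gamma_{\max}=\min\left\{\frac1{24L},\ \sqrt{\frac{\kappa n\Delta}{\nu L\sigma^2T}},\ \left(\frac{\kappa(1-\beta)^2\Delta}{\nu L^2\epsilon^2T}\right)^{1/3}\right\}.
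$$

*Then $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\lesssim\mathcal R_\nu$.*

In the case $N=1$ analyzed by Li et al., Theorem 1 removes the factor $\kappa$ from (3). For every $N$, it removes $\kappa$ and $\beta$ from the condition on $\gamma_{\max}$. The rate $\mathcal R_1$ is the rate for a constant learning rate with $T$ replaced by $T/\kappa$.

For the lower bound, a *direction rule* computes $u_t$ from $\hat g_1,\dots,\hat g_t$ and a private random seed. The model then moves by $x_{t+1}^{(l)}=x_t^{(l)}-\gamma_t^{(l)}u_t^{(l)}$. The rule may know all problem constants. It does not read the realized learning rates or iterates, since it could then cancel the adaptivity that we want to study. It is *zero-respecting* if $u_t$ vanishes in every coordinate in which $\hat g_1,\dots,\hat g_t$ all vanish. Algorithm 1 is such a rule, and so is momentum started at zero.

**Theorem 2.** *Fix $N\ge2$, a band of ratio $\kappa$, the constants $L,\Delta,\sigma,\epsilon,\beta,n,T$, and a zero-respecting direction rule. An instance consists of an objective of sufficiently large dimension, stochastic gradients, compressors and admissible learning rates.*

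*(a) Some instance satisfies Assumption 2, with $(\sigma_l,\epsilon_l)=(\sigma,\epsilon)/\sqrt2$ on two layers and zero on the others, and has*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\gtrsim\min\{L\Delta,\ \mathcal R_1\}.$$

*(b) Some instance satisfies Assumption 1 and has*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\gtrsim\min\left\{L\Delta,\ \mathcal R_1+\sqrt{\frac{\kappa\min\{N,\kappa\}L\Delta\sigma^2}{nT}}\right\}.$$

The minimum with $L\Delta$ is unavoidable, because standing still achieves $2L\Delta$. Part (a) uses i.i.d. samples. The compressor in (a) and the noise distribution in (b) may depend on the past, as the assumptions permit.

**Theorem 3.** *Drop the error bounds from Assumption 1 or 2, and define $\nu$ as before. Suppose instead that $\mathbb E_\omega\|\mathcal C_\omega[y]-y\|^2\le(1-\alpha)\|y\|^2$ for all $y$, with fresh randomness at each call. Suppose also that $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\sigma^2$ everywhere. With the three-phase schedule and the parameters of Appendix A.5, for all admissible learning rates,*

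$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\lesssim\sqrt{\frac{\kappa\nu L\Delta\sigma^2}{nT}}+\frac{\kappa L\Delta\log(2\kappa n/\alpha)}{\alpha T}.
$$

The heterogeneity condition here follows from the variance assumption of Li et al., which compares local gradients with $\nabla f$. The table compares the guarantees. Its last column is the factor by which the band multiplies the leading term in the number of steps.

| Result | Learning rates | Compression | Factor |
|---|---|---|---|
| Li et al. (2021) | shared by all layers | yes | $\kappa^2$ |
| Wang and Johansson (2021) | scalar schedule | no | $\kappa^2$ |
| Guo et al. (2022) | arbitrary, coordinatewise | no | $\kappa^{5/2}$ |
| This paper, global bounds | arbitrary, layerwise | yes | $\kappa\min\{N,\kappa\}$, optimal for $N\ge2$ |
| This paper, layerwise bounds | arbitrary, layerwise | yes | $\kappa$, optimal for $N\ge2$ |

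## 7 Conclusion

Median 1-bit LAMB supports arbitrary clipped layerwise learning rates on the messages of 1-bit LAMB. Its leading term has the optimal dependence on the clipping ratio and the number of layers. The thresholds require noise bounds, the constants are not optimized, and we report no experiments. We leave open the lower bound for $N=1$, and whether the factor $\sqrt\nu$ in the second term of (1) is necessary under global bounds.

## A Appendix

### A.1 Proof of the updating form

Each compressor outputs its input minus the new error. Let $\bar g_t=\frac1n\sum_ig_t^{(i)}$. Then (2) gives $m_t=\beta m_{t-1}+(1-\beta)\bar g_t+e_{t-1}-e_t$, so

$$
\hat g_t=\bar g_t+\frac{e_{t-1}-e_t}{1-\beta}. \tag{4}
$$

Let $\mu_k$ be the average of $\nabla f(x_t)$ over the last $W-1$ steps of block $k$. Summing (4) over these steps,

$$
a_k-\mu_k=\frac1{W-1}\sum_t\big(\bar g_t-\nabla f(x_t)\big)+\frac{e_{(k-1)W+1}-e_{kW}}{(1-\beta)(W-1)}.
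$$

The summands are martingale differences, and both errors are created inside block $k$. Assumptions 1 and 2 therefore give, respectively,

$$
\mathbb E\big[\|a_k-\mu_k\|^2\mid\mathcal G_{k-1}\big]\le s(\sigma,\epsilon)^2,\qquad
\mathbb E\big[\|a_k^{(l)}-\mu_k^{(l)}\|\mid\mathcal G_{k-1}\big]\le s(\sigma_l,\epsilon_l). \tag{5}
$$

### A.2 Proof of Theorem 1

The next two lemmas apply to any block vectors $a_k=\mu_k+z_k+b_k$ such that:

- $\mu_k$ is a convex combination of the gradients $\nabla f(x_t)$ in block $k$;
- $z_k$ and $b_k$ are $\mathcal G_k$-measurable, and $\mathbb E[\|z_k^{(l)}\|\mid\mathcal G_{k-1}]\le\tau_l/16$;
- $b_k$ is square integrable whenever the iterates of block $k$ are.

When a layer $l$ is fixed, we omit its superscript. Let $Z_{k,r}$ be the median of $\|z_i^{(l)}\|$ over window $(k,r)$.

**Lemma 1.** *For $k\ge J$, $r\le R$ and $y\ge1$,*

$$
\mathbb P(Z_{k,r}>y\tau_l\mid\mathcal G_{k-2r+1})\le4^{-r-1}y^{-r},\qquad \mathbb E(Z_{k,R}-\tau_l)_+^2\le\frac{\tau_l^2}{4\kappa}.
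$$

*Proof.* If $\tau_l=0$, then $Z_{k,r}=0$. Otherwise, by Markov's inequality, each $\|z_i\|$ exceeds $y\tau_l$ with conditional probability at most $1/(16y)$. The median exceeds this level only if $r$ blocks do. There are $\binom{2r-1}{r}\le4^{r-1}$ choices of these blocks, and successive conditioning bounds the probability of each choice by $(16y)^{-r}$. This proves the first claim. Since $R\ge3$ and $4^R\ge\kappa$,

$$
\mathbb E(Z_{k,R}-\tau_l)_+^2\le\tau_l^24^{-R-1}\int_1^\infty2(y-1)y^{-R}\,dy\le\frac{\tau_l^2}{4\kappa}.\qquad\square
$$

**Lemma 2.** *Let $WL\gamma_{\max}\le1/12$ and $T=KW$. Put $B=\sum_{k\le K}\mathbb E\|b_k\|^2$ and $\|\tau\|^2=\sum_l\tau_l^2$. Then the iterates are square integrable, and*

$$
\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{\Delta}{\gamma_{\min}}+T\|\tau\|^2+\kappa WB .
$$

*Proof.* In each layer, $\|p_k\|\le Z_{k,R}+\max_i\|\mu_i+b_i\|$, with the maximum over window $(k,R)$. Square integrability follows from Lemma 1 by induction on $k$.

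The model does not move in the first $JW$ steps. Since $\|\nabla f(x_1)\|^2\le2L\Delta$ and $R\le3\sqrt\kappa$, these steps contribute at most

$$4RWL\Delta\le\Delta/\gamma_{\min}. \tag{6}$$

We may thus assume $K>J$. Below, $k$ ranges over $J,\dots,K-1$.

*Step 1: movement of the gradient.* For a fixed layer and $1\le i\le K$, define

$$
d_i=\|b_i^{(l)}\|+\sum_{t\in\text{block }i}\|\nabla_lf(x_{t+1})-\nabla_lf(x_t)\|,\qquad D_{k,r}=\sum_{i=k-2r+2}^{k+1}d_i .
$$

Note that $d_i$ is $\mathcal G_i$-measurable. For an array $X$ indexed by blocks and layers, let $\|X\|_\Sigma^2$ be the sum of $\mathbb EX^2$ over its entries. Let

$$
Q=\sum_k\sum_{t\in\text{block }k+1}\sum_l\mathbb E\,\gamma_t^{(l)}\|p_k^{(l)}\|^2 .
$$

Then $\sum_{t\le T}\mathbb E\|x_{t+1}-x_t\|^2\le\gamma_{\max}Q$. By the Cauchy–Schwarz inequality and smoothness,

$$
\|d\|_\Sigma^2\le2WL^2\gamma_{\max}Q+2B. \tag{7}
$$

Let $r\le r'\le R$, and let $t$ lie in window $(k,r')$ or in block $k+1$. Every block $i$ of window $(k,r)$ satisfies

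$$\|a_i-\nabla_lf(x_t)\|\le\|z_i\|+D_{k,r'}. \tag{8}$$

A majority of these blocks have $\|z_i\|\le Z_{k,r}$. Hence

$$
\big|M_{k,r}-\langle\nabla_lf(x_t),v\rangle\big|\le Z_{k,r}+D_{k,r'}. \tag{9}
$$

*Step 2: the cost of wrong moves.* Let $H_k=\min_{r\le R}\{(Z_{k,r}-\tau_l)_++D_{k,r}\}$, and let $t$ lie in block $k+1$. If $p_k\ne0$, then (9) with $r'=r$ gives $\|p_k\|\le\langle\nabla_lf(x_t),v\rangle+H_k$. So in all cases

$$
\langle\nabla_lf(x_t),p_k\rangle\ge\|p_k\|^2-\|p_k\|H_k\ge\tfrac12\|p_k\|^2-\tfrac12H_k^2. \tag{10}
$$

To bound $H_k$, take the first $r$ with $Z_{k,r}\le\tau_l$, or $r=R$ if there is none. This gives

$$
H_k\le(Z_{k,R}-\tau_l)_++d_{k+1}+d_k+\sum_{r=1}^{R-1}\mathbf 1\{Z_{k,r}>\tau_l\}\,(d_{k-2r+1}+d_{k-2r}).
$$

The factor $d_{k-2r+1}+d_{k-2r}$ is $\mathcal G_{k-2r+1}$-measurable. By Lemma 1, the $r$-th summand therefore has $\Sigma$-norm at most $2^{-r-1}\cdot2\|d\|_\Sigma$. The triangle inequality gives $\|H\|_\Sigma\le\sqrt{K/(4\kappa)}\,\|\tau\|+3\|d\|_\Sigma$. With (7),

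$$
\|H\|_\Sigma^2\le\frac{K\|\tau\|^2}{2\kappa}+36WL^2\gamma_{\max}Q+36B. \tag{11}
$$

*Step 3: descent.* Inequality (10) holds on every sample path, so we may multiply it by $\gamma_t^{(l)}$. Summing the smoothness inequality over all steps gives

$$
Q\le2\Delta+\gamma_{\max}W\|H\|_\Sigma^2+L\gamma_{\max}Q .
$$

After inserting (11), the coefficient of $Q$ on the right is at most $36/144+1/12=1/3$. Hence

$$
Q\le3\Delta+\gamma_{\min}T\|\tau\|^2+54\gamma_{\max}WB. \tag{12}
$$

*Step 4: a large gradient causes movement.* Let $\nabla^\circ=\nabla_lf(x_{(k-J)W+1})$, which is $\mathcal G_{k-J}$-measurable, and write $D=D_{k,R}$. Consider the event that $Z_{k,r}\le\tau_l$ for all $r\le R$. By Lemma 1, its probability given $\mathcal G_{k-J}$ is at least $1-\sum_{r\ge1}4^{-r-1}=11/12$.

On this event, (8) gives $\|a_k-\nabla^\circ\|\le\tau_l+D$. Since $\langle a_k,v\rangle=\|a_k\|$, we get $\langle\nabla^\circ,v\rangle\ge\|\nabla^\circ\|-2(\tau_l+D)$. Then (9) with $r'=R$ gives $\|p_k\|\ge\|\nabla^\circ\|-4\tau_l-3D$. Therefore

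$$
\tfrac{11}{12}\,\mathbb E\|\nabla^\circ\|^2\le\mathbb E\big(\|p_k\|+4\tau_l+3D\big)^2 .
$$

For $t$ in block $k+1$ we have $\|\nabla_lf(x_t)\|\le\|\nabla^\circ\|+D$. Summing over layers and steps,

$$
\sum_{t=JW+1}^T\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{Q}{\gamma_{\min}}+T\|\tau\|^2+W\|D_{\cdot,R}\|_\Sigma^2 .
$$

Finally, (7) and $R^2\le9\kappa$ give

$$
W\|D_{\cdot,R}\|_\Sigma^2\le4R^2W\|d\|_\Sigma^2\le\frac{Q}{2\gamma_{\min}}+72\kappa WB .
$$

Together with (6) and (12), this proves the lemma. $\square$

**Proof of Theorem 1.** For $T<W$, use (6). Otherwise round $T$ up to a multiple of $W$, which loses at most a factor 2. By (5), Lemma 2 applies as follows.

- Under Assumption 2, take $z_k=a_k-\mu_k$ and $b_k=0$. Then $\|\tau\|^2\lesssim s(\sigma,\epsilon)^2$.
- Under Assumption 1 with $N\le\kappa$, make the same choice. Then $\|\tau\|^2\lesssim Ns(\sigma,\epsilon)^2$.
- Under Assumption 1 with $N>\kappa$, take $z_k=0$ and $b_k=a_k-\mu_k$. Then $\tau=0$ and $WB\le Ts(\sigma,\epsilon)^2$.

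In each case the average is $\lesssim\Delta/(\gamma_{\min}T)+\nu s(\sigma,\epsilon)^2$. Since $W\ge2$, we have $W-1\ge1/(36L\gamma_{\max})$, and the theorem follows. $\square$

### A.3 Proof of Corollary 1

The first term in Theorem 1 equals $\kappa\Delta/(\gamma_{\max}T)$. By the choice of $\gamma_{\max}$, neither of the other two terms exceeds it. Substituting the three candidates for $\gamma_{\max}$ gives the three terms of (1), up to constants. $\square$

### A.4 Proof of Theorem 2

The first layer is a *chain* $y\in\mathbb R^K$, whose coordinates must be discovered in order. Another $N'\le N-1$ layers are scalars $w_l$, which we call *locks*. The objective ignores all other layers. The next chain coordinate is revealed only when most locks lie in a certain interval, and the learning rates make that interval hard to hit.

**The objective.** Define $\phi$ by $\phi(0)=0$, with $\phi'(s)=-\min\{|s|,|s-1|\}$ for $s\le1$ and $\phi'(s)=s-1$ for $s>1$. Then $F_0(y)=\sum_i\phi(y_i)$ has a 1-Lipschitz gradient, $F_0\ge-K/4$, and $\|\nabla F_0(y)\|=\operatorname{dist}(y,\{0,1\}^K)$. Fix four smooth functions, the last three with values in $[0,1]$:

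- $h$ is 12-periodic, with $h'=-1$ on $[1,11]$;
- $\psi$ is 12-periodic, with $\psi=1$ on $[-1,1]$ and $\psi=0$ on $[2,10]$;
- $A=0$ on $(-\infty,3/4]$ and $A=1$ on $[7/8,\infty)$;
- $\chi=1$ on $[0,1/8]$ and $\chi=0$ on $[1/4,\infty)$.

Write $\theta_l=\sqrt{N'}\,w_l$, and define

$$
h_j(w)=\frac1{N'}\sum_lh(\theta_l-6j),\qquad \psi_j(w)=\frac1{N'}\sum_l\psi(\theta_l-6j),\qquad A_j=A\circ\psi_j .
$$

For $v\in\{0,1\}^K$, let $j(v)$ be one plus its largest nonzero index, with $j(0)=1$. Put

$$
P(y,w)=h_0(w)+\sum_{v\in\{0,1\}^K,\ v_K=0}\chi(\|y-v\|)\Big[h_{j(v)}(w)-h_0(w)-A_{j(v)}(w)\,y_{j(v)}\Big].
$$

The functions $h_j$ and $\psi_j$ have gradient entries of size $O(1/\sqrt{N'})$ and bounded diagonal Hessians. The summands have disjoint supports, on which $|y_{j(v)}|\le1/4$. So an absolute constant $C_0\ge1$ bounds $|P|$, $\|\nabla P\|$, $\|\nabla^2P\|_{\rm op}$ and $\|\nabla A_j\|$. Let $\eta=1/(16C_0^2)$ and $F=F_0+\eta P$.

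**Lemma 3.**

1. *$\nabla F$ is 2-Lipschitz, and $F(0)-\inf F\le K$.*
2. *If $y_K=0$, then $\|\nabla F\|\ge\eta/5$.*
3. *Suppose $y$ vanishes beyond index $i<K$. Then $\nabla_yF$ vanishes beyond index $i+1$. If $\psi_{i+1}(w)\le3/4$, it vanishes beyond index $i$.*
4. *$\nabla F$ is unchanged when one $\theta_l$ is shifted by 12, or moved within an interval $[6k+2,6k+4]$, $k\in\mathbb Z$.*

*Proof.* Item 1 follows from $\eta C_0\le1/16$.

For item 2, if $\operatorname{dist}(y,\{0,1\}^K)\ge1/(8C_0)$, then $\|\nabla F\|\ge1/(8C_0)-\eta C_0\ge\eta$. Otherwise $y$ is within $1/(8C_0)$ of a vertex $v$ with $v_K=0$, and locally $P=h_j-A_jy_j$ with $j=j(v)$. If $\psi_j(w)\ge7/8$, then $\partial_{y_j}F=\phi'(y_j)-\eta\le-\eta$. If not, more than $N'/8$ locks have $\psi(\theta_l-6j)<1$, and hence $h'(\theta_l-6j)=-1$. Then $\|\nabla_wF\|\ge\eta(1/\sqrt8-1/8)\ge\eta/5$.

For item 3, a vertex $v$ within $1/4$ of $y$ vanishes beyond index $i$, so $j(v)\le i+1$. The partial derivatives of $F_0$ and of $\chi(\|y-v\|)$ vanish beyond index $i$. Only the term $A_{i+1}y_{i+1}$ can contribute there.

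For item 4, periodicity is clear. On the stated intervals, $h'(\theta_l-6j)=-1$ and $\psi(\theta_l-6j)=\psi'(\theta_l-6j)=0$ for all $j$. Thus $h_j-h_0$, $\nabla h_j$, $A_j$ and $\nabla A_j$ do not change. $\square$

For a scale $G>0$, all workers use $f(x)=\frac{2G^2}{L}F\big(\frac{L}{2G}x\big)$, starting from $x_1=m_0=0$. This function is $L$-smooth, its gap is at most $2G^2K/L$, and $\nabla f=G\nabla F$. We describe positions in the coordinates of $F$.

**The learning rates.** Layers other than locks always use $\gamma_{\min}$. Time is divided into *stages*, whose ends are specified below. Let $q=22/\kappa$, and first suppose $\kappa\ge22$.

For $U\in[1/2,1]$, define an odd, increasing, piecewise linear map $\Phi_U$. It is the identity on $[0,3]$ and maps $[3,3+U]$ onto $[3,4]$. After that it alternates between a *fast* piece, of length $11/\kappa$ and slope $\kappa$, and a piece of length 1 and slope 1. The latter pieces map onto $[3,4]$ modulo 12.

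At the start of a stage, choose for each lock $c_l\in6\mathbb Z$ with $|\theta_l-c_l|\le3$, and draw $U_l$ uniformly from $[1/2,1]$, independently. Let $s_l$ be the value that $\theta_l-c_l$ would have if the directions output during this stage had been applied with rate $\gamma_{\min}$. Choose the actual rates so that

$$\theta_l=c_l+\Phi_{U_l}(s_l).$$

They are admissible because all slopes lie in $[1,\kappa]$. Call a lock *exposed* when $s_l$ lies in a fast piece. Fast pieces are at distance at least 1 from each other, so for every fixed $s$,

$$
\mathbb P_U(s\text{ lies in a fast piece})\le q. \tag{13}
$$

Some locks may be marked as *caught*. None is caught at the start of a stage. Let $S$ be the set of exposed, uncaught locks. The *reference point* $\bar x$ is obtained from $x$ by replacing each uncaught $\theta_l$ with $c_l+\operatorname{clip}(s_l,-3,3)$. By item 4 of Lemma 3, replacing an unexposed lock does not change the gradient. An exposed lock moves by at most 6 modulo 12. Thus $\zeta=\nabla f(x)-\nabla f(\bar x)$ satisfies

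$$
\|\zeta\|\le12G\sqrt{|S|/N'}. \tag{14}
$$

If $\kappa<22$, we use one lock, let $\Phi_U$ be the identity, and call the lock exposed at every step. The exposure probability is then at most $q$, and (14) still holds.

We now give three instances. Call $t_0$ a *delay* if each stage lasts more than $t_0$ steps with probability at least $1/2$, given the earlier stages and the rule's seed. We condition on these throughout.

**Instance 1: compression errors.** Take $N'=1$, exact gradients and lossless messages from the workers. Let $M=1+\lfloor\epsilon/(12(1-\beta)G)\rfloor$. The server chooses its output so that $\hat g_t=\nabla f(\bar x_t)$. By (4), this means $e_t=e_{t-1}+(1-\beta)\zeta_t$. At the $M$-th exposed step of the stage it instead transmits without loss, so $e_t=0$, and the stage ends. By (14), $\|e_t\|\le\epsilon$ always.

Before the last step, the messages do not depend on $U$. So throughout the stage, $s$ follows a path that does not depend on $U$. By (13) and Markov's inequality, the stage ends within $t$ steps with probability at most $qt/M$. A delay is

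$$
t_0=\frac M{2q}\gtrsim\kappa\max\Big\{1,\frac{\epsilon}{(1-\beta)G}\Big\}. \tag{15}
$$

**Instance 2: independent samples.** Take $N'=1$ and no compression. Each worker returns $G\nabla(F_0+\xi\eta P/\pi)$, where $\xi$ is a fresh Bernoulli variable with mean $\pi=G^2/(G^2+\sigma^2)$. This is unbiased, with variance at most $G^2(1-\pi)/\pi=\sigma^2$. The stage ends at the first exposed step at which some worker has $\xi=1$.

Until then, the run agrees with one in which all gradients are evaluated at $\bar x_t$. That run is independent of $U$. By a union bound, the stage ends within $t$ steps with probability at most $tqn\pi$. A delay is

$$
t_0=\frac1{2qn\pi}\gtrsim\frac{\kappa\sigma^2}{nG^2}. \tag{16}
$$

**Instance 3: noise that moves between layers.** Let $\kappa\ge22$ and $\sigma>0$. Take no compression and $N'=\min\{N-1,\lfloor\kappa/22\rfloor\}$, so that $qN'\le1$. Put $\lambda=144G^2/(N'\sigma^2)$. Each worker returns

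$$\nabla f(\bar x)+\xi\zeta/\pi,$$

where $\xi$ is a fresh Bernoulli variable with mean $\pi=1-e^{-\lambda|S|}$. If $S$ is empty, the second term is zero. This is unbiased, and for nonempty $S$ its variance is $\|\zeta\|^2/(e^{\lambda|S|}-1)\le\sigma^2$ by (14). An *alarm* occurs when some worker has $\xi=1$, and all locks in $S$ then become caught. The stage ends once at least $N'/4$ locks are caught.

Consider a stage that is still running after $t\le t_0:=1/(48n\lambda q)$ steps. Condition on all the variables $\xi$ so far, the sets $S$ at the alarms, and the values $U_l$ of the caught locks. This record determines all messages so far, and hence all $s_l$ through step $t+1$. As a function of the remaining $U_l$, its likelihood is proportional to $\prod_l\Lambda_l(U_l)$, where

$$
\Lambda_l=\prod_{\text{steps without alarm}}e^{-n\lambda\mathbf 1\{l\text{ exposed}\}}\prod_{\text{alarms}}\mathbf 1\{l\text{ not exposed}\}\ \le 1 .
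$$

Each alarm catches a lock, so there have been fewer than $N'/4$ alarms. By (13), the prior mean of $\Lambda_l$ is at least $1-n\lambda qt-qN'/4\ge1/2$. Given the record, the uncaught locks are therefore exposed independently at step $t+1$, each with probability at most $2q$. The expected number caught at that step is at most

$$
n\lambda\,\mathbb E|S|^2\le n\lambda\big(2qN'+4q^2N'^2\big)\le6n\lambda qN' .
$$

By Markov's inequality, the stage ends within $t_0$ steps with probability at most $24n\lambda qt_0=1/2$. So $t_0$ is a delay, and

$$
t_0\gtrsim\frac{\kappa\min\{N,\kappa\}\sigma^2}{nG^2}. \tag{17}
$$

**Lemma 4.** *In each instance, the largest chain index that has been nonzero in some $\hat g_t$ grows by at most 2 per stage.*

*Proof.* Each $\hat g_t$ is a linear combination of gradients of $F_0$ and $F$, at points whose chain part is that of a current or earlier iterate. The rule is zero-respecting, so by item 3 of Lemma 3 the index grows by at most 1 per step.

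Choose a parity shared by at most half of the integers $c_l/6$, and let $j$ have that parity. An uncaught lock of the other parity contributes nothing to $\psi_j$ at a reference point. Thus $\psi_j\le3/4$ at every reference point with fewer than $N'/4$ caught locks.

Before the last step of the stage, every gradient of $F$ used in $\hat g_t$ equals the gradient at such a point. At an alarm, this is seen by using the enlarged set of caught locks. So before the last step the index cannot advance to a value of the chosen parity, and it grows by at most 1. The last step adds at most 1 more. $\square$

**Proof of Theorem 2.** Let $G^2\le L\Delta/6$, and put $I=\lfloor L\Delta/(6G^2)\rfloor$ and $K=2I+1$. Then the gap is at most $\Delta$. By Lemma 4, $y_K=0$ during the first $I$ stages, so $\|\nabla f(x_t)\|\ge\eta G/5$ there.

Call a stage long if it lasts more than $t_0$ steps, or if it is never reached. The expected number of long stages among the first $I$ is at least $I/2$. Hence at least $I/4$ of them are long with probability at least $1/3$. On that event, the first $I$ stages last at least $It_0/4\ge L\Delta t_0/(48G^2)$ steps. Therefore

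$$
L\Delta\,t_0\ge48G^2T\quad\Longrightarrow\quad\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\ge\frac{\eta^2G^2}{75}.
$$

Take $G^2=c\min\{L\Delta,X\}$ for a small absolute constant $c$. The condition on the left holds in each of these cases, where terms equal to zero are skipped:

- by (15), when $X$ is the second or third term of $\mathcal R_1$;
- by (16), when $X$ is the first term of $\mathcal R_1$;
- by (17), when $\kappa\ge22$ and $X=\sqrt{\kappa\min\{N,\kappa\}L\Delta\sigma^2/(nT)}$.

For $\kappa<22$, the last value is within a constant of the first term of $\mathcal R_1$. Choosing the instance with the largest $X$ proves (b). Instances 1 and 2 involve only two layers. Using them with $(\sigma,\epsilon)/\sqrt2$ proves (a). $\square$

### A.5 Proof of Theorem 3

For a small absolute constant $c$, take

$$
\gamma_{\max}=\min\left\{\frac{c\,\alpha}{L\log(2\kappa n/\alpha)},\ \sqrt{\frac{\kappa n\Delta}{\nu L\sigma^2T}}\right\},\qquad W'=\left\lfloor\frac1{36L\gamma_{\max}}\right\rfloor .
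$$

Let $\gamma_{\min}=\gamma_{\max}/\kappa$ and $W=3W'$. Set the thresholds as in Section 6, with $s(\sigma,\epsilon)$ replaced by $\sigma/\sqrt{nW'}$. As before, we may assume that $W$ divides $T$.

Let $\tilde g^{(i)}$ be the average formed by worker $i$ in block $k$. The variance and heterogeneity bounds give

$$
Y_k:=\frac1n\sum_i\mathbb E\|\tilde g^{(i)}\|^2\le2\sigma^2+\frac1{W'}\sum_{t\in\text{block }k}\mathbb E\|\nabla f(x_t)\|^2 .
$$

Each transmission multiplies the expected squared residual by at most $1-\alpha$. Let $\rho=(1-\alpha)^{W'}$. In the $L^2$ norm, the averaged uplink error is at most $\sqrt{\rho Y_k}$. The server's vector is at most $2\sqrt{Y_k}$, so the downlink error is at most $2\sqrt{\rho Y_k}$. Hence $b_k'=a_k-\frac1n\sum_i\tilde g^{(i)}$ satisfies $\mathbb E\|b'_k\|^2\le9\rho Y_k$.

Apply Lemma 2, treating the sampling noise as in the proof of Theorem 1 and adding $b_k'$ to $b_k$. The finite quantity $\Gamma=\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2$ then satisfies

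$$
\Gamma\lesssim\frac{\Delta}{\gamma_{\min}T}+\frac{\nu\sigma^2}{nW'}+\kappa\rho(\Gamma+\sigma^2).
$$

We have $\kappa\rho nW'\le(\kappa n/\alpha)e^{-\alpha W'/2}$, and this is below any prescribed absolute constant once $c$ is small enough. So $\kappa\rho\Gamma$ can be moved to the left side, and $\kappa\rho\sigma^2\le\sigma^2/(nW')$. Substituting $\gamma_{\max}$ and $W'$ gives the theorem. $\square$
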